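# The Worst-Case Miss Exponent of Deep Canonical Correlation Monitoring under Independent Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor based on Deep Canonical Correlation Analysis (DCCA) raises an alarm when the sum $H$ of $p$ sample canonical correlations, computed on a window of $n$ pairs, is low. This paper determines how small the miss probability can be guaranteed to be when abnormal signals are paired with independent quality data. We assume i.i.d. pairs, full-rank windows and $p/n\to\gamma\in(0,1)$, with no moment conditions. For a threshold $ny$ with $y<\gamma$, the worst-case miss exponent is zero up to an explicit level $\omega(\gamma)$. Beyond that level it is of exact order $y-\omega(\gamma)$, and as $y\to\gamma$ it tends to the binary entropy of $\gamma$. For Pillai's trace and a family of log-determinant scores, we find the exponent exactly. The same results give the least mutual information needed to produce a given expected score.

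*Keywords:* In-situ process monitoring, Deep canonical correlation analysis, Distribution-free bounds, Large deviations.

## 1 Introduction

Many quality characteristics in manufacturing, such as internal porosity, can be measured only after production, so a running process must be judged from its sensor signals. Song, Sun, Kayitmazbatir and Jin (2025) address this with DCCA (Andrew et al., 2013). Two networks map signals and quality data to $p$ features each, and an alarm is raised when the total canonical correlation in a window is low. In their theory, an abnormal signal is paired with an independent quality record. A miss occurs when such independent features nevertheless receive a high score.

Their Theorem 2 bounds this probability when the window is long. Its constant is at least $2p$, because the bound on the squared feature norm is at least $p$ times the smallest covariance eigenvalue. At confidence $1-\delta$, the theorem is therefore informative only if $n>8p^2\log(6p/\delta)$. Their experiments use $(n,p)=(25,6)$ and $(8,6)$. Moreover, the features come from trained networks, one of which is being fed abnormal input, so little can be assumed about their distribution. We ask for the best distribution-free guarantee when $n$ is comparable to $p$.

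In this regime, the typical spectrum is known for Gaussian features (Wachter, 1980), for independent entries (Yang and Pan, 2012), and for random subsets of incoherent frames (Kunisky, 2023). Bykhovskaya and Gorin (2024) give a survey. In rotation-invariant models, large deviations have probability $e^{-\Theta(n^2)}$ (Hiai and Petz, 2006). These results do not bound the tail uniformly over feature distributions.

A second line of work concerns expected characteristic polynomials. Marcus, Spielman and Srivastava (2018) showed that averaging over permutations can replace averaging over rotations, and Hall, Puder and Sawin (2018) explained this through exterior powers. Lemma A.1 below is an instance of their identity. The closest work to ours is that of Arizmendi and Johnston (2023). They combine such an identity with large deviations for permuted *diagonal* matrices to express free convolutions through entropic optimal transport. Formula (3) below is the two-projection analogue of theirs. Our question requires bounds over all pairs of projections, together with i.i.d. features that attain them.

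In summary, we show that the worst-case miss probability decays at speed $n$ at best, and we find the order of its exponent at every threshold. The main step is Theorem 3, which shows that the worst-case logarithmic moment generating function of $H$ has no quadratic term at scale $n$. Section 2 formulates the problem, Section 3 states the results, and Section 4 examines the window sizes of Song et al. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Problem Formulation

Let $(u_i,v_i)_{i\le n}$ be i.i.d. feature pairs in $\mathbb R^p\times\mathbb R^p$, with $1\le p<n$. Their law is *admissible* if both centered $p\times n$ data matrices have rank $p$ almost surely. All laws below are admissible and may depend on $n$.

Let $P$ and $Q$ be the orthogonal projections onto the two centered row spaces in $\mathbb R^n$. The sample canonical correlations $r_1,\dots,r_p$ are the $p$ largest singular values of $PQ$, and the DCCA score is
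$$H=H(P,Q)=\sum_k r_k .$$
For a score $T$ and a threshold $ny$, define
$$e_n(T,y)=-\frac1n\log\sup_{u\perp v}\mathbb P(T\ge ny),\qquad i_n(T,y)=\inf\{I(u;v):\mathbb ET\ge ny\}.$$
The first is the worst-case miss exponent over independent features. The second is the least mutual information that can produce the given expected score.

### 2.2 Logarithmic Scores and Two-by-Two Tables

We also study the scores
$$L_t=\frac{\sum_k\log(1+tr_k^2)}{\log(1+t)}\quad(t>0),\qquad L_0=\sum_kr_k^2 .$$
Here $L_0$ is Pillai's trace. The DCCA score is a mixture of log-determinants:
$$H=\int_0^\infty\log\det(I+tPQ)\,\nu(dt),\qquad \nu(dt)=\frac{dt}{2\pi t^{3/2}}.\tag{1}$$

Let $K_\kappa(z)$ be the mutual information of two Bernoulli$(\kappa)$ bits that both equal one with probability $z$:
$$K_\kappa(z)=z\log\frac z{\kappa^2}+2(\kappa-z)\log\frac{\kappa-z}{\kappa(1-\kappa)}+(1-2\kappa+z)\log\frac{1-2\kappa+z}{(1-\kappa)^2}.\tag{2}$$
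Write $K=K_\gamma$. Then $K(\gamma)$ is the binary entropy of $\gamma$. For $t\ge0$, set
$$\Lambda(t)=\max_y\{y\log(1+t)-K(y)\}.\tag{3}$$
The maximizer $y_t\in[\gamma^2,\gamma)$ solves $t=(y_t-\gamma^2)/(\gamma-y_t)^2$. Finally, define
$$\omega(\gamma)=\int\Lambda\,d\nu=\frac2\pi\Big(\sqrt{\gamma(1-\gamma)}-(1-2\gamma)\arcsin\sqrt\gamma\Big).\tag{4}$$
This is the limit of $H/n$ under Wachter's law.

### 2.3 Least Favorable Features

Draw bits $(\sigma_1,\sigma_2)$ from the table with parameters $(\kappa,z)$, where $0<\kappa<\gamma$. With independent standard Gaussian vectors $\xi_1,\xi_2$ and a sufficiently large $\Gamma=\Gamma_n$, put
$$u=(1+\Gamma\sigma_1)\xi_1,\qquad v=(1+\Gamma\sigma_2)\xi_2.\tag{5}$$
Each view consists of noise with occasional bursts, and $I(u;v)\le K_\kappa(z)$. Under the product of the two marginals, an unusual number of coinciding bursts causes a miss.

## 3 Theoretical Guarantees

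We begin with a statement for every window size. Let $X_m$ be the overlap of two independent uniform $p$-subsets of an $m$-element set.

**Theorem 1 (Finite windows).** *Let $1\le p<n$ and $t\ge0$.*

*(a) For independent features and $\lambda\ge\log(1+t)$, we have $\mathbb Ee^{\lambda L_t}\le\mathbb Ee^{\lambda X_{n-1}}$.*

*(b) For $T=H$ or $T=L_t$, and every threshold $\tau<p$, we have $\sup_{u\perp v}\mathbb P(T\ge\tau)\ge\binom np^{-1}$.*

Part (a) compares canonical correlations with the null distribution of Fisher's exact test. The next theorem shows that this comparison gives the exact exponent at every threshold.

**Theorem 2 (Exact exponents for logarithmic scores).** *Let $p/n\to\gamma\in(0,1)$, $t\ge0$ and $0<y<\gamma$. Both $e_n(L_t,y)$ and $i_n(L_t,y)$ converge to*
$$R_t(y)=\begin{cases}\big(y\log(1+t)-\Lambda(t)\big)_+,&y\le y_t,\\ K(y),&y\ge y_t.\end{cases}$$

The DCCA score is harder. The measure $\nu$ in (1) has infinite mass near zero, so Hölder's inequality cannot combine the bounds of Theorem 1. We show instead that a gain at small $t$ must be paid for either in entropy or by a loss at larger $t$.

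**Theorem 3 (Exponential moment of the DCCA score).** *There is an absolute constant $c_0>0$ such that, whenever $p/n\to\gamma\in(0,1)$,*
$$\sup_{u\perp v}\ \log\mathbb E\exp\{c_0(H-n\omega(\gamma))\}\le o(n).$$

A bounded-differences argument would leave a term of order $c_0^2n$ on the right, and would give an exponent quadratic in $y-\omega(\gamma)$. Theorem 3 gives a linear exponent, which the features (5) match.

**Theorem 4 (Miss exponent of the DCCA score).** *Let $p/n\to\gamma\in(0,1)$. There is $C_\gamma<\infty$ such that, for $0<y<\gamma$, every limit point $\ell$ of $e_n(H,y)$ or of $i_n(H,y)$ satisfies*
$$\max\big\{c_0(y-\omega(\gamma))_+,\ R_0(y^2/\gamma)\big\}\le\ell\le\min\big\{C_\gamma(y-\omega(\gamma))_+,\ R_0(y)\big\}.$$
*In particular, the exponent is zero exactly when $y\le\omega(\gamma)$, and it tends to the binary entropy of $\gamma$ as $y\uparrow\gamma$.*

Thus a fixed threshold fraction below one guarantees at most one bit of evidence per pair. Changing the chart does not remove this limit.

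**Corollary 1.** *In Theorem 2 or Theorem 4, let $T$ be the score and $\bar R$ the stated upper bound on its exponent. Fix $\delta>0$ and $\alpha<1$. There are in-control laws with $\mathbb P(T\ge ny)\to1$ for which the following holds. Every test on the feature window with false-alarm probability at most $\alpha$ misses the product of the marginals with probability at least $e^{-n(\bar R+\delta)}$, for all large $n$.*

## 4 Case Study

The simulation of Song et al. has $p/n$ close to $1/4$, and their additive manufacturing study has $p/n=3/4$. At these ratios, (4) shows that a positive worst-case exponent requires a threshold above approximately $0.436p$ and $0.812p$, respectively.

The window $(n,p)=(8,6)$ can be treated without asymptotics. Two six-dimensional subspaces of the seven-dimensional centered space share at least five dimensions. Hence $H=5+r$, where $r$ is the absolute cosine between their normal vectors. Under independence, Lemma A.1 gives $\mathbb Er^2=1/7$. Since $r\ge r^2$, the in-control mean score exceeds the abnormal mean score by at most $6/7$, even when the population gap is $6$.

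At a threshold $5+a$ with $a>0$, the miss probability is at most $1/(7a^2)$. For the features used to prove Theorem 1(b), each normal vector converges to $(\mathbf e_i-\mathbf e_j)/\sqrt2$ for a uniform pair $\{i,j\}$. In the limit, $r$ equals $1$, $1/2$ and $0$ with probabilities $1/28$, $12/28$ and $15/28$. The worst-case miss probability is therefore at least $13/28$ at every threshold below $5.5$, and at least $1/28$ at every threshold below $6$.

## 5 Conclusion

For full-rank windows proportional to the feature dimension, the distribution-free miss exponent of the DCCA score is of order $(y-\omega(\gamma))_+$. The exponents of the logarithmic scores are known exactly. We have not found the exact slope for the DCCA score, and the $o(n)$ term in Theorem 3 is not explicit.

The results concern the independent pairing in the theory of Song et al. Their online nearest-neighbor pairing creates dependence and needs a separate analysis. Our least favorable features have ill-conditioned sample covariances, so they limit extensions of that theory without contradicting it.

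## Appendix A. Proofs of Theoretical Results

### A.1 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences. For a permutation $\pi$, write $(Q_\pi)_{ij}=Q_{\pi(i)\pi(j)}$. Under independence, $(P,Q)$ has the law of $(P,Q_\pi)$ with $\pi$ uniform and independent. It therefore suffices to prove moment bounds for fixed $P,Q$ and uniform $\pi$.

We repeatedly use the entropy inequality
$$\mathbb E_\mu F\le \mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^F.\tag{6}$$
Suppose that $\log\mathbb Ee^{\lambda T}\le nb$ for all independent features, with $\lambda\ge0$. Markov's inequality and (6) then give
$$e_n(T,y)\ge\lambda y-b,\qquad i_n(T,y)\ge\lambda y-b.\tag{7}$$

Put $\Psi_m(t)=\mathbb E(1+t)^{X_m}$. For $m\in\{n-1,n\}$, Stirling's formula gives $n^{-1}\log\Psi_m(t)\to\Lambda(t)$. These functions are dominated by the $\nu$-integrable function $\log(1+t)$.

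To evaluate (4), use $\Lambda'(t)=y_t/(1+t)$, integrate by parts twice, and substitute $y_t=\gamma^2+x^2$. This gives
$$\int\Lambda\,d\nu=\gamma-\frac2\pi\int_0^{\sqrt{\gamma(1-\gamma)}}2x\Big(\arctan\frac x\gamma+\arctan\frac x{1-\gamma}\Big)dx,$$
and the elementary integral yields (4).

A rank-$p$ projection $P$ defines a determinantal random $p$-set $\mathcal A$, with $\mathbb P(S\subset\mathcal A)=\det P_S$. Let $\mathcal B$ be an independent such set for $Q$, and let $D$ be a diagonal matrix of independent uniform signs. By Cauchy–Binet,
$$G_\pi(t):=\mathbb E_D\det(I+tDPDQ_\pi)=\sum_St^{|S|}\det P_S\det Q_{\pi(S)}=\mathbb E(1+t)^{|\pi(\mathcal A)\cap\mathcal B|}.\tag{8}$$

### A.2 Proof of Theorem 1

**Lemma A.1.** *For independent features, $\mathbb E\prod_k(1+tr_k^2)=\Psi_{n-1}(t)$.*

*Proof.* The coefficient of $t^j$ in $\det(I+tPQ_\pi)$ is $\operatorname{tr}(\wedge^jP\,\wedge^jQ_\pi)$, computed on $\wedge^j(\mathbf 1^\perp)$. This representation of the symmetric group is irreducible (Fulton and Harris, 1991, Proposition 3.12). By Schur's lemma, the average of $\wedge^jQ_\pi$ is the scalar $\binom pj/\binom{n-1}j$. The mean coefficient is thus $\binom pj^2/\binom{n-1}j=\mathbb E\binom{X_{n-1}}j$. ∎

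For (a), put $t'=e^\lambda-1\ge t$. The function $\log(1+t'x)$ is a concave function of $\log(1+tx)$, or of $x$ when $t=0$, and it vanishes at zero. Hence $L_t\le L_{t'}$. Since $e^{\lambda L_{t'}}=\prod_k(1+t'r_k^2)$, Lemma A.1 applies.

For (b), let the two views be independent copies of $e^{\Gamma b}\xi$, with $b$ uniform on $[0,1]$ and $\xi$ standard Gaussian. As $\Gamma\to\infty$, each uncentered row space converges almost surely to the coordinate subspace indexed by the $p$ largest values of $b$. That subspace does not contain $\mathbf 1$, so the centered row spaces also converge. With probability $\binom np^{-1}$ the two index sets agree, and then $T\to p$. ∎

### A.3 Proof of Theorem 2

The lower bounds follow from Theorem 1(a) and (7), with $\lambda=\log(1+t')$. Take $t'=t$ if $y\le y_t$, and otherwise choose $t'$ so that $y_{t'}=y$.

For the upper bounds, we analyze the features (5). Put $z_t=\kappa^2y_t/\gamma^2$.

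**Lemma A.2.** *If $\Gamma_n$ grows fast enough, then for each fixed $t\ge0$:*

*(a) $L_t/n\ge z-o_{\mathbb P}(1)$.*

*(b) If $t>0$ and $z\ge z_t$, then $n^{-1}\log\det(I+tPQ)\ge\Lambda(t)+K_\kappa(z_t)-o_{\mathbb P}(1)$.*

*Proof.* Centering changes each projection by rank at most two. By interlacing, it changes each score by $O(1)$, so we ignore it.

Let $S_1,S_2$ be the sets of bursts. With probability tending to one, both have fewer than $p$ elements. As $\Gamma\to\infty$, the first row space converges to the direct sum of $\mathbb R^{S_1}$ and a uniform $(p-|S_1|)$-dimensional subspace of $\mathbb R^{S_1^c}$. The second behaves likewise. By choosing $\Gamma_n$ large, we may work with these limits. They share $\mathbb R^{S_1\cap S_2}$, which proves (a).

Condition on $S_1,S_2$. Then $F=\log\det(I+tPQ)$ is an $O(\sqrt{nt})$-Lipschitz function, in Frobenius norm, of two independent Haar rotations whose dimensions are proportional to $n$. An $L$-Lipschitz function of such rotations is sub-Gaussian with variance proxy $O_\gamma(L^2/n)$ (Meckes, 2019, Theorem 5.17). Hence $F=\log\mathbb E[e^F\mid S_1,S_2]+O_{\mathbb P}(1)$.

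The conditional law of $P$ is invariant under conjugation by signs, so (8) gives
$$\mathbb E[e^F\mid S_1,S_2]=\mathbb E(1+t)^{|\mathcal A\cap\mathcal B|}.$$
By symmetry, $\mathcal A$ and $\mathcal B$ are here independent uniform $p$-sets containing $S_1$ and $S_2$.

For fixed $|S_1|$ and $|S_2|$, this expectation is nondecreasing in $|S_1\cap S_2|$. Indeed, take $i\in S_1\setminus S_2$ and $j\in S_2\setminus S_1$, and exchange them in the second view. Since $i\in\mathcal A$ and $j\in\mathcal B$, the exchange cannot reduce $|\mathcal A\cap\mathcal B|$. We may therefore assume $|S_1\cap S_2|/n\to z_t$.

Draw bits $(a_1,a_2)$ from the table $(\gamma,y_t)$. Obtain $(\sigma_1,\sigma_2)$ by retaining each one independently with probability $\kappa/\gamma$. The retained bits have table $(\kappa,z_t)$. All cells with $a_1\ge\sigma_1$ and $a_2\ge\sigma_2$ have positive probability, so this joint law is a limit of feasible types for $(\mathcal A,\mathcal B,S_1,S_2)$. By Stirling's formula, such a type has conditional probability
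$$\exp\{-n[I(a_1,\sigma_1;a_2,\sigma_2)-I(\sigma_1;\sigma_2)]+o(n)\}=\exp\{-n[K(y_t)-K_\kappa(z_t)]+o(n)\}.$$
On this type, $|\mathcal A\cap\mathcal B|=ny_t+o(n)$. This proves (b). ∎

Suppose that (5) gives $T/n\ge y'-o_{\mathbb P}(1)$ for some $y'>y$. Then $\limsup i_n(T,y)\le K_\kappa(z)$. Moreover, any test between (5) and the product of its marginals is a randomized test between $n$ samples from two fixed two-by-two tables. By the strong converse in Stein's lemma, a test with false-alarm probability at most $\alpha<1$ has
$$\text{miss probability}\ \ge\ \exp\{-nK_\kappa(z)-o(n)\}.\tag{9}$$
Applying this to the threshold test gives $\limsup e_n(T,y)\le K_\kappa(z)$.

If $y\ge y_t$, use Lemma A.2(a) with $z\downarrow y$ and $\kappa\uparrow\gamma$. This gives the bound $K(y)$. By monotonicity, it also covers $t=0$ and $y<\gamma^2$.

If $t>0$ and $y<y_t$, take $z=z_t$. The quantity $K_\kappa(z_t)$ is continuous in $\kappa$, with limits $0$ and $K(y_t)$ at the two ends of $(0,\gamma)$. Choose $\kappa$ to make it slightly larger than $R_t(y)$, and use Lemma A.2(b). ∎

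### A.4 Proof of Theorem 3

Fix rank-$p$ projections $P,Q$. Let $\pi$ have an arbitrary law $\mu$, and let $s=\mathrm{KL}(\mu\|\mathrm{unif})$. We will prove, uniformly in $P$, $Q$ and $\mu$ with $s\le n$, that
$$\mathbb E_\mu H(P,Q_\pi)\le n\omega(\gamma)+Cs+o(n).\tag{10}$$
To deduce the theorem, take $C\ge1$, $c_0=1/C$ and $\mu\propto e^{c_0H}$. Then $s\le n$, and $\log\mathbb E_{\rm unif}e^{c_0H}=c_0\mathbb E_\mu H-s$.

The first lemma allows random signs to be inserted. It is related to freeness over the diagonal (Au et al., 2021), but it must hold for nonuniform permutations.

**Lemma A.3.** *Uniformly for $s\le n$,*
$$\mathbb E_\mu H(P,Q_\pi)\le\int\mathbb E_\mu\log G_\pi(t)\,\nu(dt)+o(n).$$

*Proof.* By (1), (8) and Jensen's inequality, it suffices to show that replacing $P$ by $DPD$ changes the expected score by $o(n)$. By polynomial approximation of the square root, it suffices to treat $\operatorname{tr}(PQ_\pi)^k$ for each fixed $k$.

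Insert the signs one at a time, and let $P_i$ be the projection just before sign $i$ is inserted. Expand the trace over closed walks of length $2k$. Sign $i$ affects only walks that visit $i$ an odd number of times. Group these walks by the positions of their visits, and cut them at those visits. The sum over each group factors into segment sums, each of absolute value at most one. An odd number of segment lengths add up to $2k$, so some length is even. The change in the trace is therefore at most $2\cdot4^k\sum_{r\le k}|q_{i,r}|$, where
$$q_{i,r}=\mathbf e_i^\top(P_iEQ_\pi E)^{r-1}P_iEQ_\pi\mathbf e_i,\qquad E=I-\mathbf e_i\mathbf e_i^\top .$$

Fix $r$ and small $\eta,\delta>0$. Let $S$ contain each index independently with probability $\eta$. For $i\in S$, define $q_i^S$ by replacing $E$ with the coordinate projection $E_S$ onto $S^c$. Telescope the difference so that each factor $E-E_S$ acts on a vector of norm at most one that does not depend on $S$. This gives
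$$\mathbb E\big[\,|q_{i,r}-q_i^S|\ \big|\ i\in S\big]\le2r\sqrt\eta .$$

Given $S$, the signs and $\pi|_{S^c}$, the number $q_i^S$ is coordinate $\pi(i)$ of a fixed vector of norm at most one. At most $\delta^{-2}$ values of $\pi(i)$ make $|q_i^S|>\delta$. Put $b=\lceil\delta\eta n\rceil$. For uniform $\pi$, a union bound shows that at least $b$ indices have this property with probability at most
$$\delta^{-2b}/b!=e^{-\Omega(n\log n)}.$$
An event of probability $\rho$ under the uniform law has probability at most $(s+\log2)/\log(1/\rho)$ under $\mu$. Here this is $o(1)$. Consequently,
$$\frac1n\sum_i\mathbb E|q_{i,r}|\le2\delta+2r\sqrt\eta+o(1).$$
Letting $\delta,\eta\to0$ completes the proof. ∎

**Partial matchings.** Put $g=p/n$, and define
$$\alpha_i=\mathbf 1\{i\in\mathcal A\}-g,\qquad \beta_l=\mathbf 1\{l\in\mathcal B\}-g,\qquad f_e=\alpha_i\beta_l\ \text{ for } e=(i,l).$$
For a partial matching $M$ and $0<\theta\le1/4$, let
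$$Z_\theta(M)=\mathbb E\prod_{e\in M}(1+\theta f_e).$$
Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for moments of $(\mathcal A,\mathcal B)$ under the law reweighted by this product.

There are $N=n-|M|$ free indices on each side. For free indices and free pairs, put $a_i=\langle\alpha_i\rangle$, $b_l=\langle\beta_l\rangle$ and $w_e=\langle f_e\rangle$. A bar denotes the average over free indices or free pairs. Adding a free pair $e$ has the following effect:
$$Z_\theta\mapsto Z_\theta\,(1+\theta w_e),\qquad\langle F\rangle\mapsto\langle F\rangle+\frac{\theta\operatorname{Cov}(F,f_e)}{1+\theta w_e}.\tag{11}$$
Set $c_{ee'}=\operatorname{Cov}(f_e,f_{e'})$ for disjoint free pairs, and $c_{ee'}=0$ otherwise.

The next lemma derives influence bounds from a zero-free region, following the approach of Alimohammadi et al. (2021) and Chen, Liu and Vigoda (2021).

**Lemma A.4.** *For each free $i$ and $e$, with sums over free indices and free pairs,*
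$$\sum_l|\operatorname{Cov}(\alpha_i,\beta_l)|+\sum_{i'\notin e}|\operatorname{Cov}(f_e,\alpha_{i'})|+\sum_{l'\notin e}|\operatorname{Cov}(f_e,\beta_{l'})|\le C,\tag{12}$$
$$\sum_{e'}|c_{ee'}|\le CN,\qquad\Big|\sum_{e'}c_{ee'}\Big|\le C(N|\bar a|+N|\bar b|+1).\tag{13}$$

*Proof.* Consider the multi-affine polynomial
$$\mathbb E\prod_{e\in M}(1+\zeta_ef_e)\prod_{i\text{ free}}(1+z_i\alpha_i)\prod_{l\text{ free}}(1+z_l'\beta_l).$$
We claim that it has no zero in the open unit polydisc. For $M=\varnothing$ it equals
$$\det\big(I+\operatorname{diag}(z)(P-gI)\big)\det\big(I+\operatorname{diag}(z')(Q-gI)\big),$$
which is nonzero there. Adding a pair replaces an expression $A_0+A_1z+A_2z'+A_3zz'$ by $A_0+A_3\zeta$. If the former has no zero in the bidisc, setting $z=z'$ shows that $|A_3|\le|A_0|$. The latter then has no zero in the disc. This is the contraction of Asano (1970), and it proves the claim by induction.

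Apply the claim to $M$ and to $M\cup\{e\}$. Since $1+\zeta w\ne0$ on the unit disc forces $|w|\le1$, each of $a_i,b_l,w_e$ extends to an analytic function of the remaining variables that is bounded by one. For any such function $F$, Cauchy's estimate along a direction with suitably chosen phases gives
$$\sum_j|\partial_jF|\le4/3\quad\text{when all variables have modulus at most }1/4.\tag{14}$$
Derivatives in $z$ and $z'$ at zero are covariances, which proves (12).

For $e'=(i',l')$ disjoint from $e$,
$$c_{ee'}=b_{l'}\operatorname{Cov}(f_e,\alpha_{i'})+a_{i'}\operatorname{Cov}(f_e,\beta_{l'})+\partial_{z_{i'}}\partial_{z'_{l'}}w_e .$$
For each $i'$, the absolute sum of the last term over $l'$ is bounded, by (14) applied to $\partial_{z_{i'}}w_e$ at $z_{i'}=0$. Its signed sum over $(i',l')$ is a mixed derivative in two constant directions, so it has modulus at most one. Together with (12), these facts prove (13). ∎

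Identify $\pi$ with a perfect matching, and put $\Phi(\theta)=\mathbb E_\mu\log Z_\theta(\pi)$. The following lemma is the core of the proof.

**Lemma A.5.** *There are absolute constants $\theta_0,x_0,C>0$ such that, for large $n$, $\theta\in[\theta_0/4,\theta_0]$ and $0<x\le x_0$,*
$$\Phi(x\theta)\le Cx\,\big(4s+C\log n-\Phi(\theta)\big).$$

*Proof.* Reveal the pairs $e_1,\dots,e_n$ of $\pi$ in uniformly random order, and let $M_j=\{e_1,\dots,e_j\}$. At time $j$, all quantities are evaluated at $M_j$, with $N=n-j$.

Let $d_j$ be the expected relative entropy of the conditional law of $e_{j+1}$ with respect to the uniform law on free pairs. By the chain rule, $\sum_jd_j=s$. Define
$$V_j=\mathbb E\,\overline{w^2},\qquad U_j=\mathbb E\,w_{e_{j+1}}^2,\qquad\varphi_j=\mathbb E\log Z_\theta(M_j),\qquad R=\sum_{j<n}(V_j+d_j)+\log n .$$
By (6) and the inequality $e^x\le1+2x$ on $[0,1]$,
$$U_j\le d_j+2V_j.\tag{15}$$

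*Step 1: the averages $\bar a$ and $\bar b$ are small.* We show that
$$\mathbb E(\bar a^2+\bar b^2)\le C\theta^2U_j+C/N.\tag{16}$$
Condition on $\pi$ for this step. By (11) and (12), adding one pair changes $\sum_{i\text{ free}}a_i$ by $O(1)$. Exposing the $N$ unused pairs one at a time therefore gives $\operatorname{Var}(\bar a)\le C/N$.

Since $\alpha_i^2=g(1-g)+(1-2g)\alpha_i$, the mean of $\alpha_i$ after adding $e=(i,l)$ is
$$a_i+\theta g(1-g)b_l+O(\theta|w_e|).$$
We have $\sum_i\alpha_i=0$ identically. Take the reweighted mean of this identity at $M_{j+1}$, and use exchangeability of the $j+1$ used pairs. Each endpoint of $e_{j+1}$ is uniform among the free indices, so
$$N\,\mathbb E\bar a+(j+1)\big[\mathbb E\bar a+\theta g(1-g)\mathbb E\bar b+O(\theta\,\mathbb E|w_{e_{j+1}}|)\big]=O(1).$$
The same relation holds with $a$ and $b$ exchanged. Hence $|\mathbb E\bar a|+|\mathbb E\bar b|\le C\theta\,\mathbb E|w_{e_{j+1}}|+C/n$. Squaring, adding the variances and averaging over $\pi$ proves (16).

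*Step 2: a large $R$ forces a loss.* By (12), $\bar w=\bar a\bar b+O(1/N)$. Apply (6) to $\frac12\log(1+\theta w_e)$, and use $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/4$. This gives
$$\varphi_{j+1}-\varphi_j\le2d_j+\theta\,\mathbb E\bar w-\theta^2V_j/8 .$$
By (15) and (16), $\theta\,\mathbb E\bar w\le C\theta^3(d_j+V_j)+C/N$. For sufficiently small $\theta_0$, it follows that
$$\varphi_{j+1}-\varphi_j\le3d_j-\theta^2V_j/16+C/N.\tag{17}$$
Summing over $j$ gives
$$\theta^2R/16\le4s+C\log n-\Phi(\theta).\tag{18}$$

*Step 3: $R$ cannot be concentrated at early times.* Let $j\le n/2$, and let $m_e$ be the conditional probability that $e_{j+1}=e$. Then $m_e\le1/N$, and $e$ remains free with probability $1-2/N+m_e$. By exchangeability, $e_{j+2}$ also has conditional law $m$ given $M_j$. Joint convexity of relative entropy gives
$$d_{j+1}\ge\mathbb E\sum_em_e\log\frac{m_e(N-1)^2}{1-2/N+m_e}\ge d_j-C\,\mathbb E\sum_em_e^2 .$$
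For $\rho=N^2m_e\le N$, we have $\rho^2\le C+N(\rho\log\rho-\rho+1)$. Therefore
$$d_{j+1}\ge d_j-\frac Cn\Big(d_j+\frac1n\Big).$$

To treat $V_j$, put $\psi_{e'}=N^{-1}\sum_ew_ec_{ee'}$ and $\chi_{e'}=-\psi_{e'}/(1+\theta w_{e'})$. Apply (11) to each $w_e$ and drop the squared increment:
$$V_{j+1}\ge\frac{N^2(1-2/N)}{(N-1)^2}V_j-\frac{2\theta N}{(N-1)^2}\,\mathbb E\chi_{e_{j+1}} .$$
The matrix $(c_{ee'})$ is symmetric, so (13) and the Schur test give
$$|\psi|\le C,\qquad\overline{\psi^2}\le C\,\overline{w^2},\qquad|\bar\psi|\le C\big(\overline{w^2}\big)^{1/2}\big(|\bar a|+|\bar b|+1/N\big).$$
Thus $\bar\chi+C\overline{\chi^2}\le C'(\overline{w^2}+\bar a^2+\bar b^2+1/N)$ for an absolute $C'$. Since $\chi$ is bounded, (6), (15) and (16) yield $\mathbb E\chi_{e_{j+1}}\le C(V_j+d_j+1/N)$.

We conclude that $W_j=V_j+d_j$ satisfies $W_{j+1}\ge W_j-(C/n)(W_j+1/n)$. For $j\le n/4\le l\le n/2$, summation gives $W_j\le W_l+CR/n$. Averaging over $l$ gives
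$$V_j+d_j\le CR/n\qquad(j\le n/4).\tag{19}$$

*Step 4: a weak interaction is an average of sparse ones.* Fix $\pi$, and let $S$ contain each of its pairs independently with probability $x$. By multi-affinity,
$$Z_{x\theta}(\pi)=\mathbb E_SZ_\theta(S).$$
For $e\in\pi$, let $w_e(S)$ denote $w_e$ evaluated at $S\setminus\{e\}$, and put $U(S)=\sum_{e\in\pi}w_e(S)^2$. We claim that
$$\log\mathbb E_SZ_\theta(S)\le\mathbb E_S\log Z_\theta(S)+Cx\,\mathbb E_SU(S).\tag{20}$$

Let $\Delta_{ee'}$ be the absolute change in $w_e(S)$ when the membership of $e'$ is switched. As a function of $\zeta_{e'}$, the quantity $w_e$ is fractional linear with no pole in the unit disc. Hence $\Delta_{ee'}\le2\theta|\partial_{\zeta_{e'}}w_e|$, and (14) bounds the row sums of $\Delta$. Applying (11) at $S\setminus\{e,e'\}$ gives $\Delta_{ee'}\le2\Delta_{e'e}$, so the column sums are bounded too. By the Schur test,
$$\sum_{e'}\big(U(S)-U(S\triangle\{e'\})\big)_+^2\le4\sum_{e'}\Big(\sum_e|w_e(S)|\Delta_{ee'}\Big)^2\le C_1U(S)$$
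for an absolute $C_1$. A nonnegative function of independent variables with this property satisfies $\log\mathbb Ee^{U/C_1}\le2\,\mathbb EU/C_1$ (Boucheron et al., 2013, Theorem 6.19).

For $0\le\lambda\le1$, tilt the law of $S$ by $Z_\theta(S)^\lambda$. Write $\mathbb E_\lambda$ for the tilted expectation, and $\mathcal D(\lambda)$ for the relative entropy of the tilted law from the original one. The preceding bound and (6) give
$$\mathbb E_\lambda U\le2\,\mathbb E_SU+C_1\mathcal D(\lambda).$$
The tilt multiplies the conditional odds of $e\in S$ by $(1+\theta w_e(S))^\lambda$. Tensorization of entropy, with the chi-square bound for each bit, therefore gives
$$\mathcal D(\lambda)\le Cx\lambda^2\,\mathbb E_\lambda U.$$
For small $x_0$, the last two bounds imply $\mathcal D(\lambda)\le Cx\lambda^2\,\mathbb E_SU$. The difference $\log\mathbb E_SZ_\theta-\mathbb E_S\log Z_\theta$ equals $\int_0^1\mathcal D(\lambda)\lambda^{-2}d\lambda$, which proves (20).

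Now average (20) over $\pi$. With $J\sim\mathrm{Bin}(n,x)$ and $J'\sim\mathrm{Bin}(n-1,x)$,
$$\Phi(x\theta)\le\mathbb E\varphi_J+Cxn\,\mathbb EU_{J'} .$$
By (17) and (19), $\varphi_j\le CjR/n$ for $j\le n/4$. The same bound holds for larger $j$, because (17) always gives $\varphi_j\le CR$. For $x_0\le1/8$, (15) and (19) give $n\,\mathbb EU_{J'}\le CR+n\,\mathbb P(J'>n/4)\le CR$. Thus $\Phi(x\theta)\le CxR$, and (18) completes the proof. ∎

**Proof of (10).** By (8), $\mathbb E_{\rm unif}G_\pi(t)=\Psi_n(t)$. Put
$$h(t)=\mathbb E_\mu\log G_\pi(t)-\log\Psi_n(t).$$
By (6), $h(t)\le s$ for every $t$.

The product defining $Z_\theta(\pi)$ depends only on the overlap $|\pi(\mathcal A)\cap\mathcal B|$. Increasing the overlap by one multiplies it by $1+t$, where
$$t=\frac{\theta}{(1-\theta g(1-g))^2}\in[\theta,2\theta].$$
Hence $Z_\theta(\pi)$ is proportional to $G_\pi(t)$, and $h(t)=\Phi(\theta)-\log\mathbb E_{\rm unif}Z_\theta$.

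The matrices $P-gI$ and $Q-gI$ have the same eigenvalues. Let $\epsilon_k$ be the $k$th elementary symmetric polynomial of these eigenvalues. Then
$$\mathbb E_{\rm unif}Z_\theta=\sum_k\theta^k\epsilon_k^2\Big/\binom nk\ge1,$$
so $h(t)\le\Phi(\theta)$. For $t$ in $I_0=[\theta_0/2,\theta_0]$ and sufficiently small $t'$, Lemma A.5 now gives
$$h(t')\le Ct'\big(4s+C\log n-h(t)\big),$$
and the bracket is nonnegative.

Choose an absolute $t_*<\theta_0/2$, within this range of $t'$, so small that $C\int_0^{t_*}t'\,\nu(dt')\le\nu(I_0)$. Integrate over $t'\le t_*$ and average over $t\in I_0$. This gives
$$\int_0^{t_*}h\,d\nu+\int_{I_0}h\,d\nu\le C(s+\log n).$$
The remaining values of $t$ have finite $\nu$-measure, and $h\le s$ there. Hence $\int h\,d\nu\le C(s+\log n)$. Finally, $\int\log\Psi_n\,d\nu=n\omega(\gamma)+o(n)$ by dominated convergence, so Lemma A.3 gives (10). ∎

### A.5 Proofs of Theorem 4 and Corollary 1

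The lower bound $c_0(y-\omega(\gamma))_+$ follows from Theorem 3 and (7). The two bounds involving $R_0$ follow from Theorem 2 and the inequalities $H^2/p\le L_0\le H$, with Jensen's inequality in the case of $i_n$.

For the linear upper bound, use (5) with $z=\kappa^2/\gamma$. Then $z\ge z_t$ for every $t$. Integrate Lemma A.2(b) using (1). The shortfall at each $t$ tends to zero in mean and is dominated by $\log(1+t)$, so
$$\frac Hn\ge\omega(\gamma)+\int K_\kappa(z_t)\,\nu(dt)-o_{\mathbb P}(1)\ge\omega(\gamma)+\frac{K_\kappa(z_1)}\pi-o_{\mathbb P}(1).$$
The last step uses $\nu([1,\infty))=1/\pi$ and the monotonicity of $K_\kappa(z_t)$ in $t$.

For fixed $w>1$, (2) gives $K_\kappa(\kappa^2w)\sim\kappa^2(w\log w-w+1)$ as $\kappa\to0$. The gain $K_\kappa(z_1)/\pi$ and the cost $K_\kappa(\kappa^2/\gamma)$ are therefore both of order $\kappa^2$, with constants depending only on $\gamma$.

For small $y-\omega(\gamma)>0$, choose $\kappa$ so that the gain equals $2(y-\omega(\gamma))$. The argument leading to (9) bounds both exponents by $C_\gamma(y-\omega(\gamma))$. For $y\le\omega(\gamma)$, let $\kappa\to0$. For the remaining $y$, enlarge $C_\gamma$ until $C_\gamma(y-\omega(\gamma))\ge\log2\ge R_0(y)$. This proves Theorem 4.

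Every upper bound in Theorems 2 and 4 was obtained from a law of the form (5), with $\mathbb P(T\ge ny)\to1$ and $K_\kappa(z)\le\bar R+\delta/2$. Corollary 1 is then (9). ∎
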